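# Approximate Inference in Influence Diagrams: Upper and Lower Bounds on Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (1996) evaluates a regular no-forgetting influence diagram by running Bayesian network inference on one component, or tail, per decision, and suggests that the inference may be approximate. This paper asks how much expected utility must then be lost. Suppose there are $k$ decisions, the relevant parents of each decision have at most $s$ configurations, the value functions are nonnegative with maxima summing to at most one, and every inference result has relative error $\varepsilon$. Zhang's algorithm can lose $\Omega(\min\{1,\varepsilon k\})$ even when $s=2$. We modify it so that it loses at most $\varepsilon\cdot O((\log k)/s)^{s-2}$ when $3\le s\le\log k$, and $O(\varepsilon\min\{(ks)^{1/3},\sqrt k\})$ for every $s$.

We prove unconditional lower bounds for all methods that see the probabilities only through approximate inference in single tails. Until the loss reaches a constant, they match the first upper bound up to the constant in the base. They match the second up to a factor $k^{o(1)}$ when $s/\log k\to\infty$, and up to a constant factor when $s\ge k^{\alpha}$ for a fixed $\alpha>0$.

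**Keywords:** Decision analysis, influence diagrams, approximate inference, lower bounds, coin problem.

## 1 Introduction

An influence diagram describes a sequence of decisions made under uncertainty. One way to find an optimal policy is to reduce the problem to inference in Bayesian networks (Cooper 1988, Shachter and Peot 1992). Zhang (1996, 1998) gave a reduction whose inference problems are local. His algorithm EVALUATE detaches the part of the diagram that concerns the last decision, called the *tail*. It performs inference there, summarizes the result in a new value node, and continues with what remains.

Any inference routine can be plugged into this scheme, and Zhang proposes approximate routines as a source of further savings. He does not analyse their effect on the policy. Each tail receives numbers computed in other tails, so errors can compound.

This paper bounds from both sides how slowly they can be made to compound. Let the routine be accurate to within a factor $e^{\pm\varepsilon}$, and scale the value functions so that their maxima sum to at most one. Let $k$ be the number of decisions and $s$ the largest number of configurations of the relevant parents of a decision. Consider all methods that learn the probabilities only by calling the routine on single tails. The least worst-case loss of such a method is, up to constant factors, $\min\{1,\varepsilon G\}$, with $G$ as follows.

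| Range of $s$ | Accumulation factor $G$ |
|---|---|
| $s=2$ | $\Theta(1)$ |
| $3\le s\le\log k$ | $\big(\Theta((\log k)/s)\big)^{s-2}$ |
| $s/\log k\to\infty$ and $s\le\sqrt k$ | $(ks)^{1/3}k^{-o(1)}$ |
| $k^\alpha\le s\le\sqrt k$ for fixed $\alpha>0$ | $\Theta((ks)^{1/3})$ |
| $s\ge\sqrt k$ | $\Theta(\sqrt k)$ |

For EVALUATE itself the factor is $\Omega(k)$, already when $s=2$. One modified algorithm attains all the upper bounds in the table. It passes normalized probabilities between tails, and it omits Zhang's reduction of the body.

Earlier error analyses give different guarantees. The simulation lemma (Kearns and Singh 2002) charges each reward with one error for every preceding stage. Bounds independent of the number of stages are known for processes that mix (Boyen and Koller 1998), and for relative perturbations of time-homogeneous processes (O'Cinneide 1993, Solan 2003). The tails of an influence diagram need be neither mixing nor alike. Charnes and Shenoy (2004) solve influence diagrams by stagewise sampling. Mauá et al. (2012) give an approximation scheme for bounded treewidth and bounded frames, with the tables known exactly.

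Our proofs build on work on the *coin problem*, which asks how small a bias can be detected by a read-once branching program of width $s$ and length $n$. Brody and Verbin (2010) introduced the method of reducing the width by fixing bits that cause collisions. Steinberger (2013) showed that the threshold bias has order $(\log n)^{-(s-2)}$ for each constant $s$. The exponent $s-2$ in the table thus goes back to him. Braverman, Garg and Zamir (2021) located the transition from logarithmic to polynomial width at bias $n^{-1/3}$.

To follow the dependence on $s$ we prove two inequalities that, to our knowledge, are new in these forms. The first replaces $O(\log n)^{s-2}$ by $O(1+(\log n)/s)^{s-2}$. It is the analogue for branching programs of a theorem of Rossman (2018) on formulas, and it shows that any polynomially small bias requires width $\Omega(\log n)$. The second is the trade-off $(ns)^{1/3}$.

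Section 2 fixes the model and Section 3 introduces two tools. Section 4 proves a perturbation theorem for Markov chains, from which Section 5 derives the algorithm. Section 6 constructs the examples that give the lower bounds. Comparisons follow in Section 7 and conclusions in Section 8. Throughout, $\log$ has base 2 and $0<\varepsilon\le1$.

## 2 Influence diagrams

An influence diagram $\mathcal N$ is a directed acyclic graph of random, decision and value nodes. We write $\pi_x$ for the parents of a node $x$, and $\Omega_X$ for the finite set of configurations of a set $X$ of variables. A random node $c$ carries a table $P(c\mid\pi_c)$. A value node $v$ has no children and carries a function $f_v(\pi_v)\ge0$. Put $M_v=\max f_v$ and $M=\sum_vM_v$.

All diagrams are *regular* and *no-forgetting*: the decisions are linearly ordered, and each observes all earlier decisions and their parents. A policy $\Delta$ gives each decision $d$ a rule $\delta_d:\Omega_{\pi_d}\to\Omega_d$. Its expected value $E_\Delta[\mathcal N]$ is the expectation of $\sum_v f_v$. Its *regret* is
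$$\max_{\Delta'}E_{\Delta'}[\mathcal N]-E_\Delta[\mathcal N].$$

### 2.1 Tails and bodies

We recall Zhang's decomposition. The moral graph joins each node to its parents and joins any two parents of the same node. Let $d$ be the last decision. Its *downstream set* $X_d$ is the component containing $d$ after $\pi_d$ is deleted from the moral graph. Let $Y_d$ consist of the members of $\pi_d$ that have a parent in $X_d$. The set $R_d$ of *relevant parents* consists of $Y_d$ and the members of $\pi_d$ that have a child in $(X_d\setminus\{d\})\cup Y_d$.

The *tail* of $d$ has the nodes $X_d\cup R_d$. Let $\Phi_d$ be the product of the tables of the random nodes in $X_d\cup Y_d$. For a nonnegative function $f$ of the non-value variables of the tail, define
$$Q_d[f](x,a)=\sum\Phi_d\,f .\tag{1}$$
The sum is over the configurations of the random nodes in $X_d$, with $R_d=x$ and $d=a$ held fixed. Computing (1) is a Bayesian network inference problem. The *evaluation functional* is
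$$e_d(x,a)=\sum_{\text{value nodes }v\in X_d}\frac{Q_d[f_v](x,a)}{Q_d[1](x,a)} .$$
If the denominator vanishes, then $R_d=x$ has probability zero under every policy, and any nonnegative value may be assigned.

The *body* is obtained by deleting the nodes of $X_d$ that are not ancestors of $\pi_d$, and adding a value node $u_d$ with parents $R_d$. We use the following result (Zhang 1996, Theorem 1 with its proof, and Section 5.1).

**Fact 1.** *Let $\delta:\Omega_{R_d}\to\Omega_d$, and give $u_d$ the value function $x\mapsto e_d(x,\delta(x))$.*

1. *Every policy $\Delta'$ for the body has the same expected value as $(\Delta',\delta)$ has in $\mathcal N$.*
2. *If $\delta(x)$ maximizes $e_d(x,\cdot)$ for every $x$, and $\Delta'$ is optimal for the body, then $(\Delta',\delta)$ is optimal for $\mathcal N$.*

Repeating the construction gives every decision a tail. We regard the network left at the end as the tail of a dummy decision $o$ with one action and $R_o=\emptyset$. The tails are determined by the graph, and every $\Phi_d$ is a product of original tables. The *interface size* of $\mathcal N$ is $\max_d|\Omega_{R_d}|$.

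EVALUATE takes one further step. It forms a *reduced body* by deleting the rest of $X_d$ and giving the nodes of $Y_d$ new tables computed from $Q_d[1]$. We return to this step in Section 7.2.

### 2.2 Approximate inference

An *$\varepsilon$-oracle* accepts a decision $d$, possibly $o$, and a function $f\ge0$. It returns a table $\tilde Q_d[f]$ such that, in every entry,
$$e^{-\varepsilon}Q_d[f]\le\tilde Q_d[f]\le e^{\varepsilon}Q_d[f].$$
Nothing else is assumed about its errors. Relative error is a standard guarantee for approximate inference; see Dagum and Luby (1997).

A *tail-local method* is given $\varepsilon$, the graph, the frames and the value functions. It has access to the probability tables only through an $\varepsilon$-oracle, and it outputs a policy. It may be randomized and adaptive, with no limit on its computation or on its number of calls.

Let $\rho(\varepsilon,s,k)$ be the infimum, over tail-local methods, of the worst-case expected regret. The worst case is over all $\varepsilon$-oracles and all diagrams with at most $k$ decisions, interface size at most $s$, and $M\le1$.

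## 3 Technical preparations

### 3.1 Chains

A *chain* of width $s$ and length $n$ consists of a start state in $[s]=\{1,\dots,s\}$, stochastic $s\times s$ matrices $K_1,\dots,K_n$, and a payoff $r:[s]\to[0,1]$. Smaller state sets are padded with unreachable states. Let $\xi_0,\dots,\xi_n$ be the resulting Markov process and $\mu_t$ the law of $\xi_t$. Put
$$V_n=r,\qquad V_{t-1}(x)=\sum_yK_t(y\mid x)V_t(y).$$
Then $V_t(\xi_t)$ is a martingale. The *value* of the chain is $E[r(\xi_n)]$, and its *variation* is
$$\mathcal V=\sum_{t=1}^nE\,|V_t(\xi_t)-V_{t-1}(\xi_{t-1})| .$$

### 3.2 Programs

A *program* of width $s$ and length $n$ has a start state in $[s]$, layers $t=1,\dots,n$ with maps $g_t^0,g_t^1:[s]\to[s]$, and an output map $[s]\to\{0,1\}$. On input bits $z_1,\dots,z_n$ it applies $g_1^{z_1},\dots,g_n^{z_n}$ in turn and outputs a bit $F$. For uniform input, the *influence* of layer $t$ is
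$$I_t=E[F\mid z_t=1]-E[F\mid z_t=0].$$
Uniform input makes the program a chain, and in its notation
$$I_t=\sum_x\mu_{t-1}(x)\,\big[V_t(g_t^1(x))-V_t(g_t^0(x))\big].\tag{2}$$

A program is *colliding* if in every layer at least one of the two maps is not injective. The next lemma is essentially due to Brody and Verbin (2010).

**Lemma 1.** *Every program can be replaced by a colliding program of the same width, whose layers correspond to a subset of the original layers. Each retained layer has influence at least $|I_t|$, and each discarded layer had $I_t=0$.*

**Proof:** For each $t$, order the states linearly so that $V_t$ is nondecreasing. For each $x$, exchange $g_t^0(x)$ and $g_t^1(x)$ if necessary so that $g_t^0(x)\le g_t^1(x)$ in this order. No $\mu_t$ or $V_t$ changes. By (2), each new influence is at least $|I_t|$.

Suppose both maps of a layer are now bijections. The ranks of their values have the same sum, so the pointwise inequality forces $g_t^0=g_t^1$. Such a layer has influence zero. Compose its bijection into the next layer, or into the output map if it is the last. $\square$

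The following use of random programs is in the spirit of Steinberger (2013).

**Lemma 2.** *For every chain there is a program of the same width and length with $\sum_tI_t\ge\mathcal V$.*

**Proof:** Independently for each $t$ and $x$, draw two independent states $y,y'$ from $K_t(\cdot\mid x)$. Let $g_t^1(x)$ be the one with the larger $V_t$, breaking ties arbitrarily, and let $g_t^0(x)$ be the other. Independently let the output at each state $x$ be 1 with probability $r(x)$.

On a uniform bit, the random layer $t$ has transition matrix $K_t$. The layers are independent. Averaging over programs therefore gives, with $\mu$ and $V$ those of the given chain,
$$E[I_t]=\sum_x\mu_{t-1}(x)\,E|V_t(y)-V_t(y')|\ \ge\ \sum_x\mu_{t-1}(x)\,E|V_t(y)-V_{t-1}(x)| .$$
The last step is Jensen's inequality. Sum over $t$, and choose a program that does at least as well as the average. $\square$

## 4 The perturbation theorem

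This section bounds the variation of a chain, and then shows that the variation controls the effect of relative errors.

### 4.1 Removing one state

Give the layers of a program positive weights $\omega_t$, and define its *score* to be $\sum_t\omega_tI_t$. We reduce the width by one while preserving the expected score. The layers are merged in groups of random length, and long groups are rare.

**Lemma 3.** *Consider a weighted colliding program of width $w\ge3$. There are a random partition of its layers into groups and a random weighted program of width $w-1$ with the following properties.*

1. *The expected new score equals the old score.*
2. *Distinct new layers belong to distinct groups. The weight of a new layer is twice the total weight of its group.*
3. *If $G(t)$ is the size of the group containing the old layer $t$, then $E[2^{G(t)/2}]\le33$.*

**Proof:** In each layer, designate one bit value whose map is not injective. Scan the layers from left to right. Open a group with the first unused layer and call that layer the *holder*. Then repeat these steps.

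- Add the next layer to the group.
- Choose between this layer and the holder, with probabilities proportional to their current weights. The winner becomes the holder and receives the sum of the two weights.
- Fix the bit of the loser by a fair coin. If the designated value comes up, close the group and open another.

Stop when the layers run out, so that every group but possibly the last is closed. By a further fair coin, keep either the holders of the odd-numbered groups or those of the even-numbered groups. Double their weights, and fix the bits of all other holders by fair coins. Item 2 holds by construction.

At any moment, define the score using the unfixed layers and their influences in the restricted program. Each random transfer of weight preserves the expected weight of every layer. Fixing by a fair coin a bit whose weight has been taken away preserves the expected influence of every other layer. This proves item 1.

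Between two consecutive kept holders lies an entire closed group. It contains a layer fixed to a noninjective map, after which at most $w-1$ states are possible. Cut the program at one such point between each two consecutive kept holders. Each piece contains one unfixed bit and can be composed into a single layer. Compose the output map into the last piece, which then ends in at most $2\le w-1$ states. The result has width $w-1$. If no holder is kept, it is a constant program of length zero.

Finally, at most $g$ intervals of length $g$ contain $t$. A given one is a group with probability at most $2^{2-g}$, since none of the coins tossed at its interior positions may close the group. Hence
$$E[2^{G(t)/2}]\le\sum_{g\ge1}4g\,2^{-g/2}=16+12\sqrt2<33.\qquad\square$$

### 4.2 Chains with few states

For $n\ge1$, put $B_1(2,n)=2$ and
$$B_1(s,n)=2\Big(26+\frac{4\log n}{s-2}\Big)^{s-2}\qquad(s\ge3).$$
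Bounding the largest group separately in each use of Lemma 3 would cost a factor of order $\log n$ per state. We instead bound all the uses together, as Rossman (2018) does for the levels of a formula.

**Proposition 1.** *Every program of width $s\ge2$ and length $n\ge1$ has $\sum_t|I_t|\le B_1(s,n)$. Hence every chain of that width and length has $\mathcal V\le B_1(s,n)$.*

**Proof:** By Lemma 1 we may assume that the program is colliding and has nonnegative influences.

Suppose $s=2$, and put $\gamma_t=|V_t(1)-V_t(2)|\le1$. One map in each layer is constant, so $\gamma_{t-1}\le\gamma_t/2$. By (2), $I_t\le\gamma_t$. Thus $\sum_tI_t\le2$.

Now let $\ell=s-2\ge1$. Start with unit weights and perform $\ell$ rounds, each applying Lemma 1 and then Lemma 3. The expected score never decreases, and the final program has width 2. Let $W$ be its largest weight, with $W=0$ if it has no layers. By the case $s=2$,
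$$\sum_tI_t\le2E[W].\tag{3}$$

Define $\phi_0(1)=1$ and $\phi_j(\omega)=2^{j\omega^{1/j}/4}$ for $j\ge1$. Let $\Psi_j$ be the sum of $\phi_j(\omega)$ over the layer weights $\omega$ after round $j$. Thus $\Psi_0\le n$.

Consider a group in round $j+1$, of size $G$ and with largest old weight $\omega$. If it yields a new layer, that layer has weight $\omega'\le2G\omega$. For $j\ge1$, the arithmetic–geometric mean inequality gives
$$(j+1)(\omega')^{1/(j+1)}\le2G+j\,\omega^{1/j}.$$
Therefore $\phi_{j+1}(\omega')\le2^{G/2}\phi_j(\omega)$. The same bound holds for $j=0$, where $\omega=1$. Summing over groups,
$$\Psi_{j+1}\le\sum_t2^{G(t)/2}\phi_j(\omega_t).$$
Discarding layers in Lemma 1 only removes terms. By item 3 of Lemma 3, applied conditionally on the earlier rounds, $E[\Psi_{j+1}]\le33E[\Psi_j]$. So $E[\Psi_\ell]\le33^\ell n$.

Put $Z=\ell W^{1/\ell}/4$ and $a=\log(33^\ell n)$. Whenever $Z>0$ we have $2^Z\le\Psi_\ell$. Markov's inequality gives $P(Z>a+y)\le2^{-y}$ for $y\ge0$. Hence
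$$E[(Z-a)_+^\ell]\le\frac{\ell!}{(\ln2)^\ell}\le\Big(\frac{\ell}{\ln2}\Big)^\ell .$$
By Minkowski's inequality,
$$(E[Z^\ell])^{1/\ell}\le a+\frac{\ell}{\ln2}\le\log n+6.5\,\ell .$$
Since $W=(4Z/\ell)^\ell$, inequality (3) proves the claim for programs. Lemma 2 gives the claim for chains. $\square$

### 4.3 Chains with many states

**Proposition 2.** *Every chain of width $s$ and length $n$ has $\mathcal V\le\frac12\min\{(ns)^{1/3},\sqrt n\}$.*

**Proof:** Write $U_t=V_t(\xi_t)$. For each pair $(t,x)$ put
$$p_{t,x}=\mu_{t-1}(x),\qquad m_{t,x}=\sum_yK_t(y\mid x)\,|V_t(y)-V_{t-1}(x)| .$$
Then $\mathcal V=\sum p_{t,x}m_{t,x}$. Martingale increments are orthogonal, so
$$\sum p_{t,x}m_{t,x}^2\le\sum_tE[(U_t-U_{t-1})^2]=\operatorname{Var}(U_n)\le\tfrac14.\tag{4}$$
As $\sum p_{t,x}=n$, the Cauchy–Schwarz inequality gives $\mathcal V\le\sqrt n/2$.

Take an independent copy $(\xi'_t,U'_t)$ of the process, and put $\Gamma_t=E|U_t-U_t'|$. Condition on $\xi_{t-1}=x$ and $\xi'_{t-1}=x'$. By Jensen's inequality, the conditional mean of $|U_t-U'_t|$ is at least $|V_{t-1}(x)-V_{t-1}(x')|$. When $x=x'$ it is at least $m_{t,x}$, by averaging over $U_t'$ alone. Thus
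$$\Gamma_t-\Gamma_{t-1}\ge\sum_xp_{t,x}^2m_{t,x}.$$
If $H$ is the distribution function of $U_n$, then $\Gamma_n=\int_0^12H(1-H)\le\frac12$. Therefore
$$\sum p_{t,x}^2m_{t,x}\le\tfrac12.\tag{5}$$
There are $ns$ pairs $(t,x)$. Hölder's inequality with (4) and (5) gives
$$\mathcal V=\sum(p_{t,x}m_{t,x}^2)^{1/3}(p_{t,x}^2m_{t,x})^{1/3}\le\big(\tfrac14\cdot\tfrac12\cdot ns\big)^{1/3}.\qquad\square$$

### 4.4 The perturbation theorem

Define
$$B(s,n)=\min\big\{B_1(s,n),\ \tfrac12(ns)^{1/3},\ \tfrac12\sqrt n\big\}.$$
This function is nondecreasing in $n$.

**Theorem 1 (The Perturbation Theorem).** *Let two chains of width $s\ge2$ and length $n\ge1$ have the same start state and payoff. Suppose their matrices satisfy $\tilde K_t\le(1+\eta)K_t$ and $K_t\le(1+\eta)\tilde K_t$ entrywise, for all $t$. Then their values differ by at most $\eta B(s,n)$.*

**Proof:** For $\theta\in[0,1]$, consider the chain with matrices $K_t^\theta=(1-\theta)K_t+\theta\tilde K_t$. The derivative of its value with respect to $\theta$ is
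$$\sum_{t,x,y}\mu^\theta_{t-1}(x)\,(\tilde K_t-K_t)(y\mid x)\,V^\theta_t(y).$$
Every row of $\tilde K_t-K_t$ sums to zero. We may therefore replace $V_t^\theta(y)$ by $V_t^\theta(y)-V_{t-1}^\theta(x)$. Also, entrywise,
$$|\tilde K_t-K_t|\le\eta\min\{K_t,\tilde K_t\}\le\eta K_t^\theta .$$
So the derivative is at most $\eta$ times the variation of the interpolated chain, in absolute value. Apply Propositions 1 and 2 and integrate. $\square$

## 5 Evaluating influence diagrams approximately

The last proof depends on both sets of matrices being stochastic. We now arrange the computation so that the errors of the oracle preserve this property.

### 5.1 The tree of tails

Call a decision $c$ a *successor* of $d$ if $u_c$ lies in the tail of $d$. This defines a tree with root $o$, of height $h\le k$. Let $\mathcal U_d$ be the set of original value nodes in the tail of $d$. For $v\in\mathcal U_d$ and each successor $c$ of $d$, put
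$$r_v(x,a)=\frac{Q_d[f_v](x,a)}{Q_d[1](x,a)},\qquad K_c(y\mid x,a)=\frac{Q_d[1_{R_c=y}](x,a)}{\sum_{y'}Q_d[1_{R_c=y'}](x,a)}.\tag{6}$$
The two denominators are equal. Where they vanish, let $r_v=0$ and let $K_c$ be a fixed point mass.

Call a policy *compact* if each rule $\delta_d$ depends only on $R_d$. For such a policy, define from the leaves upwards
$$F_d(x)=\sum_{v\in\mathcal U_d}r_v(x,a)+\sum_{\text{successors }c}\ \sum_yK_c(y\mid x,a)F_c(y),\qquad a=\delta_d(x).\tag{7}$$
Repeated use of Fact 1 shows that $E_\Delta[\mathcal N]=F_o$, and that some compact policy is optimal.

### 5.2 An algorithm

**Procedure NORMALIZED-EVALUATE$(\mathcal N)$**

- **Input:** An influence diagram and an $\varepsilon$-oracle.
- **Outputs:** A policy and an estimate of the optimal expected value.

1. Construct all the tails, without reducing the bodies.
2. Ask the oracle for each table $Q_d[\cdot]$ that occurs in (6).
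3. Compute $\tilde r_v$ and $\tilde K_c$ by substituting the answers into (6). In particular, normalize each row of $\tilde K_c$ by its own sum.
4. Evaluate (7) from the leaves upwards with $\tilde r_v$ and $\tilde K_c$, choosing each $\delta_d(x)$ to maximize the right-hand side.
5. Return the rules and the value at the root.

EVALUATE makes one call for an inherited value node $u_c$. The new procedure makes at most $s$ calls, with indicator functions in place of its value function. No call depends on the answer to another. The tails can be larger than those of EVALUATE, because the bodies are not reduced. They coincide when all the sets $Y_d$ are empty.

**Theorem 2.** *Let $\mathcal N$ be a regular no-forgetting influence diagram with nonnegative value functions and interface size at most $s$, where $s\ge2$. Let its tree of tails have height $h\ge1$. For every $\varepsilon$-oracle, NORMALIZED-EVALUATE estimates the optimal expected value to within*
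$$D=(e^{2\varepsilon}-1)\,(1+B(s,h))\,M,$$
*and its policy has regret at most $2D$.*

**Proof:** Put $\eta=e^{2\varepsilon}-1$. The oracle preserves zeros, so the convention for vanishing denominators applies in the same places to the exact and the approximate tables. Elsewhere, each numerator and denominator in (6) is perturbed by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$. Hence $\tilde K_c$ is stochastic and lies within a factor $1+\eta$ of $K_c$ in each entry. Also $|\tilde r_v-r_v|\le\eta M_v$.

Fix a compact policy, and let $\tilde F_o$ be the result of (7) with the approximate tables. Expanding (7) writes $F_o$ as a sum with one term for each original value node $v$. Terms with $M_v=0$ vanish. If $v\in\mathcal U_d$ and $M_v>0$, its term is $M_v$ times the value of a chain. The matrices of this chain are the $K_c$ along the path from $o$ to $d$, with actions chosen by the policy. Its payoff is $r_v(x,\delta_d(x))/M_v$. It has width at most $s$ and length at most $h$.

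In the corresponding term of $\tilde F_o$, replacing $\tilde r_v$ by $r_v$ causes a change of at most $\eta M_v$. By Theorem 1, then replacing each $\tilde K_c$ by $K_c$ causes a change of at most $\eta B(s,h)M_v$. Thus $|\tilde F_o-F_o|\le D$ for every compact policy.

By induction on the tree, step 4 maximizes $\tilde F_o$ over compact policies. Since some compact policy is optimal for $\mathcal N$, both assertions follow. $\square$

## 6 Examples that limit every tail-local method

In this section $\beta=1-e^{-\varepsilon}$. Then $\varepsilon/2\le\beta<1$, and both $1-\beta$ and $1+\beta$ lie in $[e^{-\varepsilon},e^\varepsilon]$.

A bit has *bias* $\gamma$ if it equals 1 with probability $(1+\gamma)/2$. For a program, let $p(\gamma)$ be the probability of output 1 on independent bits of bias $\gamma$. Its *gain* is
$$\max\{p(\beta),p(-\beta)\}-p(0).$$
The program that outputs its single input bit has width 2 and gain $\beta/2\ge\varepsilon/4$.

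### 6.1 From programs to influence diagrams

**Lemma 4.** *The gain of a program of width $s$ and length $n\le k$ is a lower bound on $\rho(\varepsilon,s,k)$.*

**Proof:** For $\sigma\in\{-1,1\}^n$, construct a diagram $\mathcal N_\sigma$ with random nodes $x_0,\dots,x_n\in[s]$ and decisions $d_1,\dots,d_n\in\{-1,1\}$. The node $x_0$ equals the start state. The decision $d_t$ observes $x_0,\dots,x_{t-1}$ and the earlier decisions. The node $x_t$ has parents $x_{t-1}$ and $d_t$. It is distributed as $g_t^z(x_{t-1})$, where $z$ is a bit of bias $\beta\sigma_td_t$. A single value node applies the output map to $x_n$.

The downstream set of $d_t$ consists of $d_t$, $x_t$ and one value node. We have $R_{d_t}=\{x_{t-1}\}$ and $\Phi_{d_t}=P(x_t\mid x_{t-1},d_t)$. So the interface size is at most $s$, and $M\le1$.

Let the oracle answer as though every bit had bias zero. This changes each $\Phi_{d_t}$, and hence each answer, by a factor in $[e^{-\varepsilon},e^\varepsilon]$. It is thus an $\varepsilon$-oracle for every $\mathcal N_\sigma$. The distribution of the policy returned by a method is then independent of $\sigma$.

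Fix any policy, including one that uses the whole history. The probability of a trajectory is a product whose $t$-th factor is affine in $\sigma_t$ and involves no other sign. Averaging over uniform $\sigma$ replaces every bias by zero. The average expected value of the policy is therefore $p(0)$.

In each $\mathcal N_\sigma$, however, the policies $d_t=\sigma_t$ and $d_t=-\sigma_t$ earn $p(\beta)$ and $p(-\beta)$. So for some $\sigma$ the expected regret of the method is at least the gain. $\square$

### 6.2 Small interfaces

We use read-once amplification formulas, of the kind studied by Valiant (1984) and Amano (2009).

**Proposition 3.** *For all $s,k\ge2$ there is a program of width at most $s$ and length at most $k$ whose gain is at least*
$$\frac1{36}\min\Big\{1,\ \varepsilon\Big(\frac{\log k}{8s}\Big)^{s-2}\Big\}.$$

**Proof:** Let $L=\lfloor(\log k)/(2(s-1))\rfloor$. If $L<3$, then $\log k<8s$ and the single-bit program suffices. Assume $L\ge3$.

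Build a tree of NOR gates with levels $1,\dots,s-1$ and distinct input bits as leaves. A gate at level $j$ has $m_j$ children. On uniform input it equals 1 with probability
$$q_j=(1-q_{j-1})^{m_j},\qquad q_0=\tfrac12 .$$
Choose $m_j$ least such that $q_j\le2^{-L}$ for $j\le s-2$, and least such that $q_j\le\frac12$ for $j=s-1$. By minimality, $q_j>2^{-L-1}$ for all $j$, and $q_{s-1}>\frac14$. It follows that $m_j\le L2^{L+1}\le4^L$. The tree has at most $4^{L(s-1)}\le k$ leaves.

*Width.* Read the leaves from left to right. Call a gate above the next leaf *settled* if one of its completed children equals 1. Remember only the highest settled level, or 0 if there is none. This takes $s$ states.

To see that the state can be updated, let it be $j$, and let $i$ be the level of the lowest common ancestor of the current leaf and the following one. If $j\ge i$, the state remains $j$. Otherwise we can compute the child of that ancestor which has just been completed. Start from the value 0 at level $j$, or from the input bit if $j=0$, and negate once for each level up to $i-1$. The new state is $i$ if the result is 1, and 0 otherwise. At the last leaf the same calculation gives the value of the root.

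*Gain.* Give the bits bias $\beta$ or $-\beta$. Let $q_j'$ be the new probabilities and put $\theta_j=|\ln(q_j'/q_j)|$. Then $\theta_0\ge\ln(1+\beta)\ge\varepsilon/3$.

We have $\ln(1/q_j)=m_j\psi(q_{j-1})$, where $\psi(q)=-\ln(1-q)$, and likewise for $q'_j$. Since $\psi(q)/q$ is increasing, the ratio $\psi(q'_{j-1})/\psi(q_{j-1})$ is either at least $e^{\theta_{j-1}}$ or at most $e^{-\theta_{j-1}}$. Hence
$$\theta_j\ge\ln(1/q_j)\,(1-e^{-\theta_{j-1}})\ge\tfrac12\ln(1/q_j)\min\{1,\theta_{j-1}\}.$$
Put $A=(L\ln2)/2$. Then $A\ge1$ and $A\ge(\log k)/(8s)$. Induction gives
$$\theta_{s-2}\ge\min\{1,A^{s-2}\varepsilon/3\},\qquad\text{and so}\qquad\theta_{s-1}\ge\tfrac19\min\{1,A^{s-2}\varepsilon\}.$$
Each level reverses the direction of change, so one of the two biases makes $q'_{s-1}>q_{s-1}$. For that bias,
$$q'_{s-1}-q_{s-1}\ge q_{s-1}\theta_{s-1}\ge\theta_{s-1}/4.\qquad\square$$

### 6.3 Large interfaces

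For an integer $b\ge4$, let $T\le2b^2$ be the least odd integer with $T\ge b^2$. The *$b$-walk* starts at 0, moves up on reading 1, and moves down on reading 0. It stops on reaching $\pm b$ or after $T$ steps. It outputs 1 if its final position is positive. That position is never zero.

**Lemma 5.** *On independent bits of bias $\gamma\ge0$, the output of the $b$-walk has bias at least $\frac14\min\{1,b\gamma\}$. It has bias zero if $\gamma=0$.*

**Proof:** The second claim follows by symmetry. Let $Z$ be the final position and $\tau$ the number of steps. Reflecting paths shows that $P(Z=z)\ge P(Z=-z)$ for $z>0$. Since $|Z|\le b$, the output bias is at least $E[Z]/b=\gamma E[\tau]/b$.

A step from position $z$ increases the squared position by $1+2\gamma z\le1+2\gamma b$ in expectation. Thus $E[Z^2]\le(1+2\gamma b)E[\tau]$. On every path $b^2\le Z^2+\tau$, and so $b^2\le(2+2\gamma b)E[\tau]$. The output bias is therefore at least $\gamma b/(2+2\gamma b)\ge\frac14\min\{1,b\gamma\}$. $\square$

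We now nest walks. The idea of nesting without a stack, so that the widths add, is due to Braverman, Garg and Zamir (2021).

**Lemma 6.** *For integers $b_1,\dots,b_J\ge4$ there is a program of width at most $1+2\sum_jb_j$ and length at most $b_1^{-1}\prod_j(2b_j^3)$ whose gain is at least*
$$\tfrac18\min\Big\{1,\ \varepsilon\prod_j\frac{b_j}4\Big\}.$$

**Proof:** The $b_1$-walk is a program of width $2b_1+1$ and length at most $2b_1^2$.

Given a program $\Pi$ of width $w$ and length $n$, we run a $b$-walk on outputs of $\Pi$ as follows. For each step $i=1,\dots,T$, go through the positions $z$ with $|z|<b$ and $z\equiv i-1\pmod2$. There are at most $b$ of them. Allot a fresh block of $n$ input bits to each pair $(i,z)$.

If the walk is at $z$, run $\Pi$ on this block and move according to its output. Otherwise ignore the block. A move changes the parity of the position, so the walk moves at most once for each $i$. During a block, the state is either a state of $\Pi$ or one of the $2b$ positions other than $z$. The new program therefore has width at most $w+2b$ and length at most $2b^3n$. The outputs of $\Pi$ that it uses are independent.

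Apply this construction with $b_2,\dots,b_J$. The final output has bias zero on uniform input. On input of bias $\beta$, Lemma 5 and induction show that its bias is at least $\min\{\frac14,\beta\prod_j(b_j/4)\}$, since each $b_j/4\ge1$. The gain is at least half of this, and $\beta\ge\varepsilon/2$. $\square$

**Proposition 4.** *Let $k\ge2$ and $16\log k\le s\le\sqrt k$, and put $\lambda=\log k/\log(s/\log k)$. There is a program of width at most $s$ and length at most $k$ whose gain is at least*
$$\tfrac18\min\{1,\ \varepsilon(ks)^{1/3}16^{-\lambda}\}.$$

**Proof:** Put $u=s/\log k\ge16$ and $b=\lfloor s/(3\lambda)\rfloor$. Since $s/(3\lambda)=(u\log u)/3\ge4u/3$, we have $b\ge u$ and $b\ge s/(4\lambda)$. Since $\lambda\ge1$, we also have $2b^2\le k$.

Let $J\ge1$ be the largest integer with $(2b^3)^J\le kb$. Then $b^{2J}\le k$, and so
$$J+1\le2J\le\frac{\log k}{\log b}\le\lambda .$$
Put $S=kb/(2b^3)^J$ and $b'=\lfloor(S/2)^{1/3}\rfloor$. Then $1\le S<2b^3$ and $b'<b$.

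Apply Lemma 6 to $J$ copies of $b$, followed by $b'$ if $b'\ge4$. The length is at most $k$. The width is at most $1+2b(J+1)\le3b\lambda\le s$. Because $\max\{1,b'/4\}\ge(b'+1)/5$, the product in the gain bound of Lemma 6 is at least
$$\Big(\frac b4\Big)^J\frac{(S/2)^{1/3}}5\ \ge\ (kb)^{1/3}\,7^{-(J+1)}\ \ge\ \Big(\frac{ks}{4\lambda}\Big)^{1/3}7^{-\lambda}\ \ge\ (ks)^{1/3}16^{-\lambda}.$$
The last step uses $4\lambda\le8^\lambda$. $\square$

### 6.4 The least possible regret

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $s,k\ge2$ and $0<\varepsilon\le1$, the least worst-case regret $\rho=\rho(\varepsilon,s,k)$ of tail-local methods satisfies $\rho\le1$ and the following bounds.*

1. *If $s=2$, then $c\varepsilon\le\rho\le C\varepsilon$.*
2. *If $3\le s\le\log k$, then*
$$c\min\Big\{1,\ \varepsilon\Big(\frac{c\log k}s\Big)^{s-2}\Big\}\le\rho\le\varepsilon\Big(\frac{C\log k}s\Big)^{s-2}.$$
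3. *If $\log k<s\le\sqrt k$, then*
$$c\min\big\{1,\ \varepsilon(ks)^{1/3}k^{-4/\log(s/\log k)}\big\}\le\rho\le C\varepsilon(ks)^{1/3}.$$
4. *If $s\ge\sqrt k$, then $c\min\{1,\varepsilon\sqrt k\}\le\rho\le C\varepsilon\sqrt k$.*

*NORMALIZED-EVALUATE attains all the upper bounds.*

**Proof:** No regret exceeds $M\le1$. The other upper bounds follow from Theorem 2, since $h\le k$ and $e^{2\varepsilon}-1\le7\varepsilon$. In item 2 we use $26+4(\log k)/(s-2)\le38(\log k)/s$.

For the lower bounds apply Lemma 4. Item 1 follows from the single-bit program, and item 2 from Proposition 3. Item 3 follows from Proposition 4 when $s\ge16\log k$. For smaller $s$ the factor multiplying $\varepsilon$ in the lower bound is at most 1, and the single-bit program suffices. For item 4 and large $k$, use Proposition 4 with width $\lfloor\sqrt k\rfloor$, for which $\lambda\le3$. The single-bit program covers the finitely many remaining $k$. $\square$

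The factor $k^{-4/\log(s/\log k)}$ is $k^{-o(1)}$ when $s/\log k\to\infty$. It is bounded below by a positive constant when $s\ge k^\alpha$, $\alpha>0$ is fixed and $k$ is large. This gives the table in the introduction.

## 7 Comparisons with existing methods

NORMALIZED-EVALUATE differs from EVALUATE in two respects. We show that each matters, and then compare Theorem 1 with results on the coin problem.

### 7.1 Passing expected values

**Proposition 5.** *For every $k$ there is a diagram with $k$ decisions, interface size 2 and $M=1$ on which EVALUATE, with a suitable $\varepsilon$-oracle, has regret $1-e^{-\varepsilon k/2}$.*

**Proof:** Use the graph of Lemma 4 with states *alive* and *dead*. The process starts alive, death is permanent, and being alive at the end pays 1. A safe action preserves the state. A risky action preserves life with probability $e^{-\varepsilon/2}$. The optimal expected value is 1.

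Let the oracle return the denominators $Q_d[1]$ exactly, and multiply the entries for the risky action in each numerator by $e^\varepsilon$. By backward induction, each inherited value function is positive at *alive* and zero at *dead*. At *alive*, the risky action thus appears better by a factor $e^{\varepsilon/2}$. EVALUATE chooses it at all $k$ stages. $\square$

On the same diagrams the new procedure has regret $O(\varepsilon)$, for every oracle and every $k$.

### 7.2 Reduced bodies

**Proposition 6.** *For every even $k$ there is a diagram with $k$ decisions, interface size 2 and $M\le2$ on which forming reduced bodies from the answers of an $\varepsilon$-oracle can cause regret $\Omega(\min\{1,\varepsilon\sqrt k\})$. This holds even if all other inference is exact.*

**Proof:** Let $n=k-1$, and take decisions $d_0,\dots,d_n$. For $1\le j\le n$, let $z_j$ be a hidden fair bit and $c_j$ a copy of it, first observed by $d_j$. A value node with parents $z_j$ and $d_j$ has the constant value $1/n$. A chain of unobserved counters computes the majority of the $c_j$.

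Let $\frac12+\gamma$ be the probability that $n$ independent bits of bias $\beta$ have majority 1. The decision $d_0$ observes nothing. It chooses between receiving the majority of the $c_j$ and receiving $\frac12+\frac\gamma2$ for certain. The certain payment is better by $\gamma/2$.

For $j\ge1$ we have $R_{d_j}=Y_{d_j}=\{c_j\}$. The reduced body gives $c_j$ the distribution obtained from $\tilde Q_{d_j}[1]$, to which the oracle may give bias $\beta$. In the tail of $d_0$ the majority then appears to be worth $\frac12+\gamma$, and it is chosen.

As a function of the bias $x$, the probability of majority 1 has derivative
$$\frac n{2^n}\binom{n-1}{(n-1)/2}(1-x^2)^{(n-1)/2}.$$
This is $\Omega(\sqrt n)$ for $0\le x\le1/(2\sqrt n)$. Hence $\gamma=\Omega(\min\{1,\varepsilon\sqrt n\})$. $\square$

### 7.3 The coin problem

**Corollary 1.** *Fix $a>0$. Suppose the acceptance probabilities of a program of width $s$ and length $n$, on bits of bias $n^{-a}$ and on bits of bias $-n^{-a}$, differ by at least a positive constant. Then $s=\Omega(\log n)$ and $s=\Omega(n^{3a-1})$.*

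**Proof:** The two input distributions give chains that satisfy Theorem 1 with $\eta=O(n^{-a})$. Thus $B(s,n)=\Omega(n^a)$. The bound $(ns)^{1/3}$ gives the second claim. If $s-2=\kappa\log n$, then $B_1(s,n)=2n^{\kappa\log(26+4/\kappa)}$. This exponent tends to zero with $\kappa$, which gives the first claim. $\square$

A bound of the form $O(\log n)^{s-2}$ yields only $s=\Omega(\log n/\log\log n)$. For $a<1/3$, Corollary 1 matches the width $O(\log n)$ achieved by Braverman, Garg and Zamir (2021).

### 7.4 Other guarantees

Three features of the model cannot simply be dropped.

*The errors must be relative.* Suppose the answers may instead err by $\varepsilon\max f$. In the diagram of Proposition 5, let the risky action kill with probability $\varepsilon$, and choose independently at each stage which action is risky. The oracle may answer as if both were safe. Every policy then has average value $(1-\varepsilon/2)^k$, while the optimum is 1.

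*The regret must be additive.* Apply the construction of Lemma 4 to the conjunction of $k$ bits, which has width 2. Every policy has average value $2^{-k}$, while the optimum is $(1+\beta)^k2^{-k}$. No tail-local method can therefore guarantee more than a fraction $e^{-\Omega(\varepsilon k)}$ of the optimum.

*The lower bounds concern local calls.* If the oracle could evaluate whole policies in the whole diagram, exhaustive search over policies would have regret at most $2\varepsilon M$.

## 8 Conclusions

Under relative errors, Zhang's reduction can lose expected utility at a rate linear in the number of decisions. Passing normalized probabilities between tails, and leaving the bodies unreduced, lowers the rate to a power of $\log k$ for each fixed interface size, and to $O(\min\{(ks)^{1/3},\sqrt k\})$ in general.

Among tail-local methods, this is optimal up to a constant factor for each fixed $s$, and for $s\ge k^\alpha$ with $\alpha>0$ fixed. Between these ranges Theorem 3 leaves two gaps: the constant in the base in item 2, and the factor $k^{4/\log(s/\log k)}$ in item 3. In particular, we have not determined the exponent of $k$ when $s$ is a constant multiple of $\log k$.
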